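\documentclass[conference,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\diag}{diag}
\newcommand{\KL}[2]{D(#1\,\Vert\,#2)}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{Bounds on the Weighted Sum of MMSEs:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Fau{\ss}, Zoubir, Dytso, Poor and Kyatsandra states that Gaussian inputs, specified by a system of matrix equations, maximize and minimize a weighted sum of minimum mean square errors over a Kullback--Leibler ball. In this paper, the statement about the maximum is proved in full generality from the nonnegativity of the divergence, without any optimization theory. The statement about the minimum is shown to be false, already for one scalar channel, so that the theorem cannot be proved as stated. It is then proved under the additional condition that every noise covariance dominates the difference between the reference covariance and the candidate covariance. For a single channel, this condition is shown to be necessary and sufficient for the lower bound to hold for every number of independent copies of the problem.
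\end{abstract}

\section{Introduction}

The minimum mean square error (MMSE) is rarely available in closed form unless the input is Gaussian. It is therefore useful to know how far it can move when the input ranges over a Kullback--Leibler (KL) ball around a Gaussian distribution. This question was studied for one additive Gaussian noise channel in \cite{SSP}, and for a weighted sum over several channels in \cite{source}. According to \cite[Theorem~1]{source}, both extremes are attained by Gaussian inputs. The proof given there treats the maximum as a saddle point problem. It relies on a result on $f$-divergence balls \cite[Sec.~4.1]{SSP}, which is derived from a Lagrangian, its Fr\'echet derivative and the Karush--Kuhn--Tucker conditions. The minimum is said to follow by reversing a sign.

This paper obtains the upper bound by taking the expectation of one log-likelihood ratio. This step replaces all of the tools just listed, and it also shows that the maximizer is unique. The lower bound is \emph{not} proved at its stated strength, because it is false. We give two counterexamples that can be checked by hand, prove the bound under an additional condition, and show in what sense that condition is sharp.

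We know of no earlier counterexample. The abstract of the related journal paper \cite{TSP} calls only its upper bound tight; we have not examined the full text and make no claim about it. KL balls around the \emph{joint} distribution of input and output are treated, again by Lagrangian methods, in \cite{Levy} and \cite{joint}. That problem is different, and our examples do not affect it.

Several ingredients are borrowed. The affine estimators and the quadratic form of their risk are those of \cite{source,SSP}. The likelihood ratio identity is the classical one for exponential families that underlies information projections \cite{Csiszar}. For the lower bound, we use the projection property of score functions \cite{Blachman} and the elementary case, concerning means, of Talagrand's inequality \cite{Talagrand}; both are proved where they are needed. An exact relation between mismatched estimation and KL divergence is due to Verd\'u \cite{Verdu}. The sharpness proof uses superposition inputs, whose MMSE was studied in \cite{Merhav,Bustin}.

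Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:result} contains the corrected theorem and its proof. The counterexamples and the sharpness result are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

An input $X \sim P$ in $\mathbb{R}^K$ is observed through the channels $Y_j = X + N_j$, $j = 1,\ldots,J$, where $N_j \sim \mathcal{N}(0,\Sigma_{N_j})$ is independent of $X$. Covariance matrices are positive definite unless stated otherwise, $\preceq$ is the positive semidefinite order, and logarithms are natural. For a measurable estimator $f$, let
\begin{equation*}
  \mse_{X|Y_j}(f,P) \coloneqq E\,\lVert X - f(Y_j)\rVert^2,
\end{equation*}
and let $\mmse_{X|Y_j}(P)$ be its infimum over $f$. Given weights $\lambda_j > 0$, put
\begin{equation*}
  S(P) \coloneqq \sum_{j=1}^J \lambda_j \mmse_{X|Y_j}(P).
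\end{equation*}
Let $D$ denote the KL divergence, let $P_0 = \mathcal{N}(\mu_0,\Sigma_0)$, and let $\mathcal{P}_\varepsilon \coloneqq \{P : \KL{P}{P_0} \le \varepsilon\}$. The problems posed in \cite{source} are
\begin{gather}
  \sup_{P \in \mathcal{P}_\varepsilon} S(P), \label{eq:max}\\
  \inf_{P \in \mathcal{P}_\varepsilon} S(P). \label{eq:min}
\end{gather}
Every $P \in \mathcal{P}_\varepsilon$ has finite second moments. To see this, integrate $ab \le a\log a + e^b$ against $P_0$, with $a = dP/dP_0$, $b = t\lVert x\rVert^2$ and $t>0$ small.

With a candidate $Q = \mathcal{N}(\mu_0,\Sigma_X)$ we associate the matrices
\begin{align*}
  W_j &\coloneqq \Sigma_{N_j}(\Sigma_X + \Sigma_{N_j})^{-1},\\
  M_j &\coloneqq \Sigma_X W_j^\T = W_j \Sigma_X,\\
  \SNR_0 &\coloneqq \Sigma_0^{-1}\Sigma_X .
\end{align*}
The symmetric matrix $M_j$ is denoted by $\mathrm{MMSE}_j$ in \cite{source}. If $X \sim Q$, the distribution of $X$ given $Y_j = y$ is $\mathcal{N}(f_j(y),M_j)$, where
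\begin{equation}
  f_j(y) = (I - W_j)y + W_j\mu_0 . \label{eq:est}
\end{equation}
In particular, $f_j$ is the MMSE estimator under $Q$.

\section{Main Result}
\label{sec:result}

\begin{theorem}
\label{thm:main}
Let $\alpha \in \mathbb{R}$ and a positive definite $\Sigma_X$ satisfy
\begin{gather}
  \Sigma_X = \Sigma_0 + \alpha\Biggl(\sum_{j=1}^J \lambda_j M_j^\T M_j\Biggr)\SNR_0^{-1}, \label{eq:cov}\\
  \tr(\SNR_0) - \log\det(\SNR_0) - K = 2\varepsilon, \label{eq:kl}
\end{gather}
and let $Q = \mathcal{N}(\mu_0,\Sigma_X)$.
\begin{enumerate}
\item[(a)] If $\alpha \ge 0$, then $Q$ is the unique solution of \eqref{eq:max}.
\item[(b)] If $\alpha \le 0$ and
\begin{equation}
  \Sigma_0 - \Sigma_X \preceq \Sigma_{N_j}, \qquad j = 1,\ldots,J, \label{eq:cond}
\end{equation}
then $Q$ solves \eqref{eq:min}.
\end{enumerate}
\end{theorem}

Theorem~1 of \cite{source} consists of (a) without uniqueness and of (b) without condition \eqref{eq:cond}. In both parts, the resulting bound is $S(Q) = \sum_j \lambda_j \tr(M_j)$. Part (a) and its proof remain valid for singular noise covariances.

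Condition \eqref{eq:cond} can often be verified without solving for $\Sigma_X$. By \eqref{eq:kl}, every eigenvalue $r \le 1$ of $\SNR_0$ satisfies $(1-r)^2/2 \le r - 1 - \log r \le 2\varepsilon$. Hence \eqref{eq:cond} holds whenever
\begin{equation*}
  \min\{1,\,2\sqrt{\varepsilon}\}\,\Sigma_0 \preceq \Sigma_{N_j}, \qquad j = 1,\ldots,J.
\end{equation*}
The lower bound of \cite{source} is thus correct for all sufficiently small $\varepsilon$, and for every $\varepsilon$ if each noise covariance dominates $\Sigma_0$.

\begin{proof}[Proof of (a)]
By translation, let $\mu_0 = 0$. Equation \eqref{eq:kl} says that $\KL{Q}{P_0} = \varepsilon$. If $\alpha = 0$, then $Q = P_0$ and $\mathcal{P}_\varepsilon = \{Q\}$, so that both parts are trivial. Multiplying \eqref{eq:cov} by $\Sigma_X^{-1}$ on the left and by $\Sigma_0^{-1}$ on the right gives the equivalent form
\begin{equation}
  \Sigma_0^{-1} - \Sigma_X^{-1} = \alpha \sum_{j=1}^J \lambda_j W_j^\T W_j . \label{eq:prec}
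\end{equation}
Let $P \in \mathcal{P}_\varepsilon$ and $L(P) \coloneqq \sum_j \lambda_j \mse_{X|Y_j}(f_j,P)$. Since $X - f_j(Y_j) = W_jX - (I-W_j)N_j$, this quantity equals $E_P\sum_j\lambda_j\lVert W_jX\rVert^2$ plus a constant. By \eqref{eq:prec}, $\log (dQ/dP_0)(x)$ equals $\frac{\alpha}{2}\sum_j\lambda_j\lVert W_jx\rVert^2$ plus a constant. Therefore
\begin{equation*}
  \KL{P}{P_0} - \KL{P}{Q} = E_P \log\frac{dQ}{dP_0} = \frac{\alpha}{2}L(P) + c,
\end{equation*}
with $c$ independent of $P$. Subtracting this from the same identity at $P = Q$ yields
\begin{equation}
\begin{split}
  \frac{\alpha}{2}\bigl(L(Q) - L(P)\bigr) &= \varepsilon - \KL{P}{P_0} + \KL{P}{Q}\\
  &\ge \KL{P}{Q}.
\end{split}
\label{eq:key}
\end{equation}
For $\alpha > 0$ and $P \ne Q$, it follows that
\begin{equation*}
  S(P) \le L(P) < L(Q) = S(Q). \qedhere
\end{equation*}
\end{proof}

The last line also shows that the estimators \eqref{eq:est} are minimax: their weighted risk is at most $S(Q)$ on the whole ball, and no estimators do better at $Q$.

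Inequality \eqref{eq:key} holds for either sign of $\alpha$. For $\alpha<0$ it shows that $Q$ minimizes $L$, which is all that the sign reversal in \cite{source} provides. Since $S \le L$, this gives no lower bound on $S$. One must also control the gain of the optimal estimators over the affine ones, and this is where \eqref{eq:cond} is used.

\begin{proof}[Proof of (b)]
Let $\mu_0 = 0$, $\alpha < 0$ and $X \sim P \in \mathcal{P}_\varepsilon$. By \eqref{eq:prec}, the matrix $\Sigma_{N_0} \coloneqq \Sigma_0 - \Sigma_X$ is positive definite. Introduce an auxiliary channel $Y_0 = X + N_0$ with this noise covariance, and define $W_0$, $M_0$ and $f_0$ as for the other channels. Again by \eqref{eq:prec},
\begin{equation}
  M_0 = \Sigma_X(\Sigma_X^{-1} - \Sigma_0^{-1})\Sigma_X = |\alpha|\sum_{j=1}^J \lambda_j M_j^2 . \label{eq:M0}
\end{equation}
For $j = 0,\ldots,J$, put
\begin{equation*}
  V_j \coloneqq \Sigma_X^{-1}X - \Sigma_{N_j}^{-1}N_j, \qquad u_j \coloneqq E[V_j \mid Y_j].
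\end{equation*}
Then $X - f_j(Y_j) = M_jV_j$, so that $E[X \mid Y_j] - f_j(Y_j) = M_ju_j$. The orthogonality principle gives
\begin{equation}
  L(P) - S(P) = \sum_{j=1}^J \lambda_j E\,\lVert M_ju_j\rVert^2 . \label{eq:gap}
\end{equation}

The $j$th term depends only on the distribution of $(X,Y_j)$. By \eqref{eq:cond}, we may therefore take $N_j = N_0 + N_j'$, with $N_j'$ Gaussian, possibly degenerate, and independent of $(X,N_0)$. Then $E[N_0 \mid X,N_j] = \Sigma_{N_0}\Sigma_{N_j}^{-1}N_j$, that is, $E[V_0 \mid X,N_j] = V_j$. Also, $E[V_0 \mid Y_0,N_j'] = u_0$. Conditioning both identities on $Y_j$ shows that $u_j = E[u_0 \mid Y_j]$. By Jensen's inequality, \eqref{eq:M0} and \eqref{eq:gap},
\begin{equation}
  |\alpha|\bigl(L(P) - S(P)\bigr) \le E\bigl[u_0^\T M_0u_0\bigr]. \label{eq:jensen}
\end{equation}

Next, if a distribution $\nu$ has mean $m + M_0u$, then
\begin{multline*}
  \KL{\nu}{\mathcal{N}(m,M_0)} \\ = \KL{\nu}{\mathcal{N}(m+M_0u,M_0)} + \tfrac12 u^\T M_0u,
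\end{multline*}
because the log-likelihood ratio of the two Gaussians is affine. Apply this to $\nu = P_{X|Y_0}$, $m = f_0(Y_0)$ and $u = u_0$. Together with the chain rule for the KL divergence, it gives
\begin{equation}
\begin{split}
  \tfrac12 E\bigl[u_0^\T M_0u_0\bigr] &\le E\,\KL{P_{X|Y_0}}{Q_{X|Y_0}}\\
  &= \KL{P}{Q} - \KL{P_{Y_0}}{Q_{Y_0}}.
\end{split}
\label{eq:chain}
\end{equation}
Combining \eqref{eq:jensen}, \eqref{eq:chain} and \eqref{eq:key}, we obtain
\begin{equation*}
  L(P) - S(P) \le \frac{2}{|\alpha|}\KL{P}{Q} \le L(P) - L(Q).
\end{equation*}
Hence $S(P) \ge L(Q) = S(Q)$.
\end{proof}

\section{Examples in which the lower bound fails}
\label{sec:examples}

In this section, we first show that \eqref{eq:cond} cannot be omitted, and then that it is sharp. None of this is needed for the proof of Theorem~\ref{thm:main}. Throughout, $J = 1$, $\lambda_1 = 1$, $\mu_0 = 0$, and the channel index is dropped. The examples therefore also apply to the lower bound in \cite[Sec.~2]{SSP}.

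\subsection{A scalar counterexample}

Let $K = 1$, $\Sigma_0 = 100$, $\Sigma_N = 1$ and $\varepsilon = 1/2$. With $r = \Sigma_X/100$, equation \eqref{eq:kl} reads $r - \log r = 2$. Equation \eqref{eq:prec} then determines $\alpha$, and $\alpha \le 0$ if and only if $r \le 1$. There is exactly one such root, and $r = e^{r-2} > e^{-2}$. Hence $\Sigma_X > 13$, and the minimum asserted in \cite{source} is
\begin{equation*}
  S(Q) = \frac{\Sigma_X}{\Sigma_X + 1} > \frac{13}{14} > 0.92 .
\end{equation*}

Now define $P$ by $dP/dP_0 = 1 + \sin x$. This is a probability distribution because the sine is odd. Moreover,
\begin{equation*}
  s \coloneqq E_P[\sin X] = E_{P_0}[\sin^2 X] = \tfrac12\bigl(1 - e^{-200}\bigr).
\end{equation*}
Thus $\KL{P}{P_0} = E_P\log(1+\sin X) \le s < \varepsilon$, and $P$ is feasible. Consider the estimator $y + \frac12\cos y$. Since
\begin{align*}
  E[N\cos(x+N)] &= -e^{-1/2}\sin x,\\
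  E_P[\cos 2Y] &= e^{-2}E_{P_0}[\cos 2X] = e^{-202},
\end{align*}
it follows that
\begin{align*}
  S(P) &\le E_P\bigl(N + \tfrac12\cos Y\bigr)^2\\
  &= 1 - e^{-1/2}s + \tfrac18\bigl(1 + e^{-202}\bigr) < 0.83 .
\end{align*}
This contradicts the second half of \cite[Theorem~1]{source}. Every Gaussian distribution in this ball has variance at least $\Sigma_X$, so that no Gaussian solves \eqref{eq:min}.

\subsection{A Gaussian counterexample}

Restricting \eqref{eq:min} to Gaussian inputs does not repair the statement. Let $K = 2$, $\Sigma_0 = 100I$, $\Sigma_N = I$ and $\varepsilon = \log 10 - 0.9 > 1.4$. Then $\Sigma_X = 10I$ and $\alpha = -10.89$ solve \eqref{eq:cov} and \eqref{eq:kl}, and $S(Q) = 20/11 > 1.8$. However, $P = \mathcal{N}(0,\diag(3,100))$ satisfies
\begin{gather*}
  \KL{P}{P_0} = \tfrac12\bigl(\log\tfrac{100}{3} - 0.97\bigr) < 1.3,\\
  S(P) = \tfrac34 + \tfrac{100}{101} < 1.75 .
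\end{gather*}

\subsection{Sharpness of the condition}

Define the \emph{$n$-fold problem} by replacing $(K,\Sigma_0,\Sigma_N,\varepsilon)$ with $(nK,\, I_n\otimes\Sigma_0,\, I_n\otimes\Sigma_N,\, n\varepsilon)$. If $(\alpha,\Sigma_X)$ solves \eqref{eq:cov} and \eqref{eq:kl}, then $(\alpha, I_n\otimes\Sigma_X)$ solves their $n$-fold versions. The statement in \cite{source} would thus make $Q^{\otimes n}$ a minimizer for every $n$.

\begin{theorem}
Let $J=1$, and let $\alpha \le 0$ and a positive definite $\Sigma_X$ satisfy \eqref{eq:cov} and \eqref{eq:kl}. Then $Q^{\otimes n}$ solves the $n$-fold version of \eqref{eq:min} for every $n$ if and only if \eqref{eq:cond} holds.
\end{theorem}

The proof uses the coding theorem for the Gaussian channel \cite[Theorem~9.1.1]{Cover} in the following form. Let $0 < R < \frac12\log(1+\gamma)$. For all large $n$, there is a set of at least $e^{nR}$ vectors in $\mathbb{R}^n$, each of squared norm at most $n$, such that a uniformly chosen element can be decoded in i.i.d.\ $\mathcal{N}(0,1/\gamma)$ noise with error probability $\delta_n$, where $\delta_n \to 0$.

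\begin{proof}
Condition \eqref{eq:cond} carries over to the $n$-fold problem, so that it is sufficient by Theorem~\ref{thm:main}.

Suppose that it fails. Since inversion reverses the semidefinite order, some $a \in \mathbb{R}^K$ satisfies $a^\T(\Sigma_X+\Sigma_N)^{-1}a > a^\T\Sigma_0^{-1}a$. After scaling $a$ down,
\begin{equation*}
  \log\bigl(1 + a^\T(\Sigma_X+\Sigma_N)^{-1}a\bigr) > a^\T\Sigma_0^{-1}a .
\end{equation*}
For $0<t<1$, put $\tilde Q = \mathcal{N}(0,t\Sigma_X)$, $C = t\Sigma_X + \Sigma_N$ and $\gamma = a^\T C^{-1}a$. By continuity, we can fix $t$ close to $1$ and $0 < R < \frac12\log(1+\gamma)$ such that
\begin{equation}
  \KL{\tilde Q}{P_0} + \tfrac12 a^\T\Sigma_0^{-1}a - R < \varepsilon . \label{eq:slack}
\end{equation}
Let $U$ be a uniformly chosen codeword as above, and let $P$ be the distribution of $X = (X_1,\ldots,X_n)$, where
\begin{equation*}
  X_i = aU_i + G_i
\end{equation*}
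and the $G_i \sim \tilde Q$ are i.i.d.\ and independent of $U$. From here on, the subscript $i$ indexes the $n$ copies.

The statistic $\gamma^{-1}a^\T C^{-1}Y_i$ equals $U_i$ plus independent $\mathcal{N}(0,1/\gamma)$ noise. Hence a codeword $\hat U$ can be computed from $Y$ with $\Pr[\hat U \ne U] = \delta_n$. By data processing and Fano's inequality, $I(U;X) \ge I(U;Y) \ge nR - o(n)$. Therefore
\begin{align*}
  \KL{P}{P_0^{\otimes n}} &= E\,\KL{P_{X|U}}{P_0^{\otimes n}} - I(U;X)\\
  &\le n\KL{\tilde Q}{P_0} + \tfrac n2 a^\T\Sigma_0^{-1}a - nR + o(n),
\end{align*}
and by \eqref{eq:slack}, $P$ is feasible for all large $n$.

Let $\tilde W$ and $\tilde M$ be the matrices $W$ and $M$ associated with $\tilde Q$. Estimate $X_i$ by $a\hat U_i + (I - \tilde W)(Y_i - a\hat U_i)$. The error is
\begin{equation*}
  \bigl(\tilde WG_i - (I-\tilde W)N_i\bigr) + \tilde Wa\,(U_i - \hat U_i).
\end{equation*}
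The first term has mean square $\tr(\tilde M)$, and $E\lVert U - \hat U\rVert^2 \le 4n\delta_n$. The triangle inequality in $L^2$ now gives $S(P) \le n\tr(\tilde M) + o(n)$. Since
\begin{equation*}
  \tilde M = \bigl(t^{-1}\Sigma_X^{-1} + \Sigma_N^{-1}\bigr)^{-1} \prec \bigl(\Sigma_X^{-1} + \Sigma_N^{-1}\bigr)^{-1} = M,
\end{equation*}
it follows that $S(P) < n\tr(M) = S(Q^{\otimes n})$ for all large $n$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The upper bound of \cite{source}, the uniqueness of the least favorable input and the minimax property of the affine estimators have all been derived from the single relation \eqref{eq:key}. The lower bound has been shown to be false in general and true under condition \eqref{eq:cond}, which for one channel is exactly the condition under which it holds for all $n$-fold problems. Necessity of \eqref{eq:cond} is not claimed for a fixed dimension or for several channels, and the value of \eqref{eq:min} when the condition fails is not determined here.

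\end{document}
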